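# Blinded Federated Multi-armed Bandits Under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated multi-armed bandits (FMAB), heterogeneous clients help a server find the globally best arm. When a fraction $\lambda$ of the clients is Byzantine, arms closer than a *discernibility margin* cannot be ranked by any algorithm. The attacks behind this barrier require clients to know which arm they pull. We ask what remains of the margin when the server hides the arm labels, as a clinical trial does. Let the sampling noise be Gaussian with variance $\sigma^2$, and let the model noise have scale $\sigma_c$. If the model noise is subgaussian and exchangeable across arms, with unknown law, the margin is zero for every $\lambda<1/2$. Our algorithm gives extreme reports exponentially large weight. It resolves a gap $\beta$ with about $\exp(2\sigma_c^2\log^2(1-2\lambda)/\beta^2)$ clients, and this exponent, including its constant, is optimal when $\sigma\ll\beta\ll\sigma_c$. Below a threshold on $\lambda$ of order $\min\{1,\sigma/\sigma_c\}$, a second algorithm finds the exact best arm with the exploration cost of the attack-free problem. Without exchangeability, the margin has order $\lambda\min\{\sigma_c,\sigma_c^2/\sigma\}$ under a variance bound, for $\lambda$ bounded away from $1/2$.

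**Impact Statement.** Defenses against Byzantine clients usually filter what clients send. This work quantifies a different defense, which limits what clients know. Where treatments can be coded, it removes or lowers an error floor that no aggregation rule can cross. It needs no trusted data.

## I. Introduction

In the FMAB model of Shi and Shen [1], each client faces a random perturbation of a global bandit problem. The server recovers the global ranking by averaging over clients. Saday, Demirel, Yıldırım and Tekin [2] added Byzantine clients and proposed a median-of-means algorithm, Fed-MoM-UCB. It finds a $\beta$-optimal arm when $\beta$ exceeds a discernibility margin of order at least $\sqrt\lambda\,\sigma_c$. They leave the reduction of this margin to future work.

Better aggregation cannot remove the margin. If the laws of the local models in two instances are within total variation distance $\lambda/(1-\lambda)$, Byzantine clients can make the instances look identical [3], [4]. This forces a margin of at least $\sqrt\pi\lambda\sigma_c$ even for i.i.d. Gaussian model noise, and of order $\sqrt\lambda\,\sigma_c$ under a variance bound.

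That argument lets a client favor an arm by name. However, the motivating application of [2] is the comparison of treatments across clinics, where the name is routinely withheld. *Does the discernibility margin survive blinding?*

Blinding does not simply disable the attacker. A client still sees its rewards. It can infer the labels from them, almost perfectly when $\sigma$ is small, and then lie. Our main observation is that such a client can reverse or shrink its own local gap, but cannot enlarge it. Our contributions are as follows.

- We propose Blind-Sinh, which has zero margin under any honest majority for exchangeable subgaussian model noise (Theorem 1). We prove a lower bound that matches the exponent of its client complexity when $\sigma\ll\beta\ll\sigma_c$ (Theorem 3).
- We propose Blind-Elim, which has gap-dependent sample complexity and regret below an explicit threshold on $\lambda$ (Theorem 2). The threshold has the optimal order (Corollary 1).
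- Without exchangeability, we determine the order of the margin under a variance bound, and its exact limit as $\sigma/\sigma_c\to0$. For the subgaussian model noise of [2], we determine the order up to the square root of a logarithm (Theorem 4).

## II. Related Work

**Table I.** Discernibility margins for $\lambda\le1/4$.

| Model noise | Fed-MoM-UCB [2] | Any algorithm, labels visible | Blinded (this work) |
|---|---|---|---|
| Exchangeable, subgaussian | $\Omega(\sqrt\lambda\sigma_c)$ | $\Omega(\lambda\sigma_c)$ | $0$ |
| Subgaussian | $\Omega(\sqrt\lambda\sigma_c)$ | $\Omega(\lambda\sigma_c)$ | $\tilde\Theta(\lambda\min\{\sigma_c,\sigma_c^2/\sigma\})$ |
| Bounded variance | Not covered | $\Omega(\sqrt\lambda\sigma_c)$ | $\Theta(\lambda\min\{\sigma_c,\sigma_c^2/\sigma\})$ |

### A. Robust Federated Learning and Bandits

Contaminated bandits have an unavoidable region of non-identifiability [4], [5]. Byzantine-robust optimization has a similar error floor caused by heterogeneity [6]. In these works the adversary knows which arm or query its report concerns. We are not aware of an earlier analysis of the margin under blinding.

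### B. Blinding and Related Techniques

The protection that blinding gives against fraud is well known in biostatistics [7]. Peer prediction uses the principle that misreporting cannot create information [8]. The closest statistical idea comes from sensitivity analysis for matched observational studies. There, tests that emphasize large pair differences withstand more hidden bias, and arbitrarily much under Gaussian errors [9], [10]. In that setting the magnitudes of the differences are trusted. Here they can be forged, and blinding is what certifies them.

Our algorithms use pairwise comparisons [11], knockout tournaments [12] and gap elimination [13]. Our lower bounds use signed mixtures of channels, as in probabilistic error cancellation [14], and a Bernoulli-to-Gaussian transformation of the kind used in [15].

### C. Motivating Example

A trial center ships two coded doses to a clinic and keeps the code. The clinic reports which dose worked better. A dishonest clinic would like to vote against the better treatment every time. It can do so only as often as it can tell the doses apart. A consistently one-sided record therefore shows that the local effect is large, whether or not the clinic is honest.

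## III. Problem Formulation

### A. Blinded Federated MAB Setup

There are $K$ arms with global means $\mu_k$, a unique best arm $k^*$, and gaps $\Delta_k=\mu_{k^*}-\mu_k$. Client $m$ has local means $\theta_m=\mu+\xi_m$. The model noise vectors $\xi_m\in\mathbb R^K$ are i.i.d. and centered, with unknown law. A pull of arm $k$ returns $\theta_{m,k}$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Gaussian sampling noise is the case simulated in [2], whose theory also allows subgaussian sampling noise.

We consider three classes of model noise.

- $\mathcal V$: every coordinate has variance at most $\sigma_c^2$.
- $\mathcal S\subset\mathcal V$: every coordinate satisfies $\mathbb Ee^{t\xi_k}\le e^{\sigma_c^2t^2/2}$. This is the assumption of [2].
- $\mathcal E$: $(\xi_j,\xi_k)$ and $(\xi_k,\xi_j)$ have the same law for all $j,k$. This includes i.i.d. coordinates.

In a *blinded protocol*, the server privately selects the arm of every pull, and only the client observes the reward. Recruitment, arm selection and messages may be fully adaptive.

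### B. Byzantine Clients

**Assumption 1.** Each recruited client is Byzantine with probability $\lambda\in(0,1/2)$, independently of the other clients and of the local models. The server knows $\lambda$, $\sigma$ and $\sigma_c$.

This describes uniform recruitment from a large pool. One adversary writes all Byzantine messages. It knows the protocol, $\mu$ and the law of $\xi$, and it sees the rewards and messages of all clients. It does not see the server's private coins, and it learns about the local models only through rewards.

### C. Margin and Regret

A protocol is $(\beta,\delta)$-PAC for a class if, for every instance in the class and every attack, it returns an arm with $\Delta_k\le\beta$ with probability at least $1-\delta$.

**Definition 1.** The *blinded margin* $\omega(\mathcal C)$ is the infimum of those $\beta$ for which, for $K=2$ and every $\delta>0$, some blinded protocol with a bounded number of clients is $(\beta,\delta)$-PAC for $\mathcal C$.

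Our upper bounds extend to any $K$ at the loss of a factor of two in $\beta$. As in [2], the regret $R_T^\beta$ charges $(\Delta_k-\beta)_+$ for each pull of arm $k$ up to time $T$, and $C$ for each client upload. After termination, clients pull the returned arm.

## IV. Blind-Sinh and Blind-Elim Algorithms

Let $\Phi$ be the standard normal distribution function. Write $G$ for a standard normal variable independent of everything else, and $[x]_L$ for $x$ clipped to $[-L,L]$. Set
$$\tau=\sqrt2\sigma,\qquad h(x)=2\Phi(x/\tau)-1 .$$

### A. Client Side

In a *duel* between arms $j$ and $k$, the server draws a fresh secret uniform sign $b$. The arms are pulled in the order $(j,k)$ if $b=1$, and $(k,j)$ otherwise. An honest client sees rewards $(X,X')$ and reports $r=\operatorname{sgn}(X-X')$. The server records the *vote* $V=br$, reading an invalid report as $r=1$. An honest client with local gap $d=\theta_j-\theta_k$ has mean vote $h(d)$.

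A *short* client plays one duel in total. A *long* client plays $n$ duels per pair of arms. From its average vote $\bar V$ on a pair, the server computes $\hat d=h^{-1}(\bar V)\in[-\infty,\infty]$.

### B. Server Side

Given $\beta>0$, define
$$\Lambda=\log\frac1{1-2\lambda},\quad \Gamma=\frac{2\Lambda^2\sigma_c^2}{\beta^2},\quad \epsilon=\min\Big\{1,\frac{\beta^2}{\sigma_c^2}\Big\},\quad a=\frac{\epsilon e^{-\Lambda}}2,$$
$$\gamma=\frac{\Lambda+\epsilon}{2\beta},\qquad L=2\beta+8\gamma\sigma_c^2+\frac1\gamma\log\frac8{a\epsilon},\qquad F(x)=\sinh(\gamma[x]_L).$$

**Algorithm 1 (Blind-Sinh).**

1. Recruit $M=\lceil 96e^{\gamma L}a^{-2}\epsilon^{-1}\log(K^2/\delta)\rceil$ long clients. Choose $n$ so that the bound in Lemma 2 is at most $a\epsilon/16$.
2. For each pair $j<k$, arm $j$ wins if $\sum_mF(\hat d_m)>0$. Otherwise arm $k$ wins.
3. Return an arm with the most wins.

For the second algorithm, define
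$$\kappa=\max\{\tau,2\sigma_c\},\qquad \varrho=\frac\tau\kappa e^{-2\sigma_c^2/\kappa^2},\qquad g=(1-\lambda)\varrho-\lambda, \tag{1}$$
and suppose $g>0$. A *match* with accuracy $\alpha\le\sigma$ and confidence $\delta'$ uses $\lceil32\sigma^2(g\alpha)^{-2}\log(1/\delta')\rceil$ fresh short clients. Each adds $\mathcal N(0,\kappa^2-\tau^2)$ noise to $X-X'$ before taking the sign. An arm *defeats* its opponent if the average vote in its favor exceeds $g\alpha/(4\sigma)$.

**Algorithm 2 (Blind-Elim).** For $p=1,2,\dots$, until one arm is active, let $\alpha_p=\sigma2^{-p}$ and $\delta'=\delta/(4Kp^2)$.

1. Run a knockout tournament on the active arms, with accuracy $\alpha_p(3/4)^i/3$ in round $i\ge1$. One undefeated arm advances from each match, as does any unpaired arm.
2. Match the champion against every other active arm with accuracy $\alpha_p$. Remove the arms it defeats.

## V. Theoretical Analysis

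### A. Preliminary Technical Results

Fix arms $j,k$ with $\Delta=\mu_j-\mu_k\ge0$, and write $d=\Delta+Z$ with $Z=\xi_j-\xi_k$. Let $\mathsf{tv}$ be the total variation distance between the laws of a short client's $(X,X')$ given $b=1$ and given $b=-1$. The first lemma reduces all attacks to a single one.

**Lemma 1 (Reference attack).** Consider a batch of fresh clients with prescribed duels. Under any attack, the vector of votes on $(j,k)$ stochastically dominates a reference vector with the following properties.

- Clients are independent, and honest clients vote as usual.
- Given $d$, the votes of a long Byzantine client are i.i.d. with mean $h(-|d|)$.
- The vote of a short Byzantine client has mean $-\mathsf{tv}$.

*Proof.* Reveal to the adversary all rewards of the batch, all client coins, and the local means of the long clients. Let $\mathcal F$ be all its information, including its own coins. The likelihood of the orders factorizes over duels, so the orders are independent given $\mathcal F$. All reports are $\mathcal F$-measurable. Hence the votes are conditionally independent signs with means $r\bar b$, where $\bar b=\mathbb E[b\mid\mathcal F]$.

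The choice $r=-\operatorname{sgn}\bar b$ in every Byzantine duel minimizes all these means at once. This gives the domination. It uses only the client's own data, which gives independence.

For a long client, $\bar b=\tanh(d(X-X')/\tau^2)$. Its vote is therefore $-\operatorname{sgn}(d)\operatorname{sgn}(b(X-X'))$, where $b(X-X')\sim\mathcal N(d,\tau^2)$. If $d=0$, the vote is fair. For a short client, let $p_\pm$ be the densities of $(X,X')$ given $b=\pm1$. Then $\bar b=(p_+-p_-)/(p_++p_-)$, so $\mathbb E|\bar b|=\mathsf{tv}$. ∎

Every statistic below is nondecreasing in the votes. It therefore suffices to bound its lower tail under the reference attack.

**Lemma 2 (Score accuracy).** Let $F$ be $\ell$-Lipschitz with $F(x)=F([x]_L)$. If $n$ votes are i.i.d. with mean $h(x)$, then
$$\mathbb E|F(\hat d)-F(x)|\le\sqrt{\pi/n}\;\sigma\ell\, e^{L^2/(4\sigma^2)} .$$

*Proof.* We have $h'(x)=e^{-x^2/(4\sigma^2)}/(\sqrt\pi\sigma)$. Thus $F\circ h^{-1}$ is Lipschitz on $[-1,1]$ with constant $\sqrt\pi\sigma\ell e^{L^2/(4\sigma^2)}$. Finally, $\mathbb E|\bar V-h(x)|\le n^{-1/2}$. ∎

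**Lemma 3 (Advantage in a match).** In $\mathcal V\cap\mathcal E$, a reference vote in a match has mean at least $g\,h(\Delta)$.

*Proof.* Since $Z$ is symmetric, an honest vote has mean $\mathbb P(|Z+\kappa G|\le\Delta)$. For fixed $z$,
$$\mathbb P(|z+\kappa G|\le\Delta)=e^{-z^2/(2\kappa^2)}\,\mathbb E\big[\cosh(zG/\kappa)\mathbb 1\{\kappa|G|\le\Delta\}\big]\ge e^{-z^2/(2\kappa^2)}h(\tau\Delta/\kappa).$$
By Jensen's inequality, $\mathbb EZ^2\le4\sigma_c^2$ and concavity of $h$ on $[0,\infty)$, the honest mean is at least $\varrho h(\Delta)$.

By exchangeability, the two laws defining $\mathsf{tv}$ arise by adding the same noise vector to $\mathcal N((\mu_j,\mu_k),\sigma^2I)$ and $\mathcal N((\mu_k,\mu_j),\sigma^2I)$. These Gaussians are at total variation distance $h(\Delta)$, so $\mathsf{tv}\le h(\Delta)$. Lemma 1 completes the proof. ∎

### B. PACness, Sample Complexity and Regret Analysis

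**Theorem 1 (Zero margin).** For all $\lambda<1/2$ and $\sigma,\sigma_c>0$, we have $\omega(\mathcal S\cap\mathcal E)=0$. More precisely, Blind-Sinh uses one communication round and
$$M=O\big((1-2\lambda)^{-8}(1+\sigma_c/\beta)^{10}\,e^{\Gamma}\log(K/\delta)\big)$$
clients. On $\mathcal S\cap\mathcal E$, it is $(\beta,\delta)$-PAC for $K=2$ and $(2\beta,\delta)$-PAC for every $K$.

*Proof.* Fix a pair with $\Delta\ge\beta$. The variable $Z$ is symmetric and $2\sigma_c$-subgaussian. Let $F_\pm$ be the positive and negative parts of $F$, and set
$$A=\mathbb EF_+(Z+\Delta),\qquad A'=\mathbb EF_-(Z+\Delta)=\mathbb EF_+(Z-\Delta)\le A.$$
Symmetry gives $A\ge\frac12\sinh(\gamma\beta)\ge\epsilon/4$. By Lemmas 1 and 2, the reference score $S=F(\hat d)$ satisfies
$$\mathbb ES\ge(1-\lambda)(A-A')-\lambda(A+A')-\frac{a\epsilon}{16}=e^{-\Lambda}A-A'-\frac{a\epsilon}{16}. \tag{2}$$

Since $\sinh(x-t)\le e^{-t}\sinh x$ for $t\ge0$, we have $F_+(z-\beta)\le e^{-2\gamma\beta}F_+(z+\beta)$ whenever $z\le y:=L-\beta$. Monotonicity of $F_+$ then gives
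$$A'\le e^{-\Lambda-\epsilon}A+\tfrac12e^{\gamma L}e^{-y^2/(8\sigma_c^2)} .$$
Because $y^2/(8\sigma_c^2)\ge2\gamma y-8\gamma^2\sigma_c^2$, the definition of $L$ makes the last term at most $a\epsilon/16$. Moreover, $e^{-\Lambda}(1-e^{-\epsilon})\ge a$ and $a\epsilon/16\le aA/4$. Substituting in (2) yields $\mathbb ES\ge aA/2$.

We also have $|S|\le B:=e^{\gamma L}/2$ and $\mathbb E|S|\le A+A'+aA/4\le3A$. Take $u=a/(12B)$ and use $e^{-x}\le1-x+x^2$ for $|x|\le1$. Then
$$\mathbb Ee^{-uS}\le1-\frac{uaA}2+3u^2BA=1-\frac{a^2A}{48B}\le1-\frac{a^2\epsilon}{96e^{\gamma L}}. \tag{3}$$
By Markov's inequality, the worse arm wins with probability at most $\delta/K^2$.

Thus, with probability at least $1-\delta$, every pair with gap at least $\beta$ is decided correctly. This settles $K=2$. In any tournament, an arm with the most wins beats each other arm directly or through one intermediate arm, since otherwise that other arm would have more wins [16]. The returned arm is therefore $2\beta$-optimal.

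Finally, $e^{\gamma L}=8e^{\Lambda+\epsilon+8\gamma^2\sigma_c^2}/(a\epsilon)$ and $8\gamma^2\sigma_c^2\le\Gamma+4\Lambda+2$. This gives the bound on $M$. ∎

**Remark 1.** Theorem 1 also holds for a fixed set of at most $\lambda M$ Byzantine clients, as in [2]. A Byzantine client has the larger value of $\mathbb Ee^{-uS}$, so the AM–GM inequality bounds the product over clients by the $M$th power of (3). The adversary may even be told all local models.

In particular, $R_T^{2\beta}=O(1)$ in $T$ with probability $1-\delta$, for every $\beta>0$. The constant is large: for fixed $\lambda,\sigma,\sigma_c$, both $M$ and $n$ are $\exp(O(\beta^{-2}))$. The next result avoids this cost when $g>0$.

**Theorem 2 (Exact identification and regret).** Let the model noise be in $\mathcal V\cap\mathcal E$, and let $\lambda<\varrho/(1+\varrho)$. Set $\bar\Delta_k=\min\{\Delta_k,\sigma\}$ and
$$N_k=\frac{\sigma^2}{g^2\bar\Delta_k^2}\log\frac{K\log(4\sigma/\bar\Delta_k)}\delta .$$
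With probability at least $1-\delta$, Blind-Elim returns $k^*$ using $O(\sum_{k\ne k^*}N_k)$ clients and pulls, and for all $T$,
$$R_T^0=O\Big(\sum_{k\ne k^*}(\bar\Delta_k+C)N_k+\frac{K\max_k\Delta_k}{g^2}\log\frac K\delta\Big).$$

*Proof.* By Lemmas 1 and 3 and Hoeffding's inequality, the average vote for the better arm in a match exceeds $gh(\Delta)-g\alpha/(4\sigma)$, except with probability $\delta'$ given the past. A phase has at most $2K$ matches, so this holds in all matches with probability at least $1-\delta$.

Concavity gives $h(\alpha)\ge\alpha/(2\sigma)$ for $\alpha\le\sigma$. Hence a worse arm never defeats a better one, and an arm that is better by at least $\alpha$ always defeats its opponent. In particular, $k^*$ stays active.

In each knockout round, the best surviving mean falls by at most that round's accuracy. The accuracies sum to at most $\alpha_p$, so the champion is $\alpha_p$-optimal. Step 2 therefore removes every arm with $\Delta_k\ge2\alpha_p$.

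If $K_p$ arms are active, round $i$ has at most $2^{1-i}K_p$ matches. Since $\sum_i2^{-i}(16/9)^i<\infty$, phase $p$ uses $O(K_p\sigma^2(g\alpha_p)^{-2}\log(Kp/\delta))$ clients. Charge this to the $K_p-1$ suboptimal active arms. Arm $k$ is active only while $\alpha_p\ge\bar\Delta_k/4$, so summing over phases gives the sample bound.

In phase $p\ge2$, each pull costs at most $4\alpha_p$. The same summation gives the regret bound, whose last term covers phase 1. ∎

When $\lambda\le\varrho/3$, we have $\sigma/g=O(\sigma+\sigma_c)$. For gaps at most $\sigma$, the exploration regret is then of order $\sum_k(\sigma+\sigma_c)^2/\Delta_k$ times a logarithm. This is the order obtained in [1, Corollary 1] with no Byzantine clients.

### C. Lower Bounds

Let $K=2$. A *filter* is a randomized causal map from a client's own reward sequence to a sequence of fake rewards. Our attackers apply a filter and then follow the protocol on the fake rewards. They do not collude.

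For $\theta\in\mathbb R^2$, let $H_\theta$ be the family of laws $\bigotimes_t\mathcal N(\theta_{k_t},\sigma^2)$, indexed by arm sequences $(k_t)$. An identity between families means an identity for every arm sequence. If $\theta\sim P$ and the attackers use the filter $\Psi$, a random client produces
$$Q=(1-\lambda)H_P+\lambda\Psi H_P,\qquad H_P=\int H_\theta\,dP(\theta).$$
Write $\check Q$ for the image of $Q$ under negation of all rewards.

**Lemma 4 (Mirror instances).** Let $P$ be an instance with gap larger than $\beta$, in one of our classes or an intersection of them. Suppose $Q-\check Q=\eta(H_\theta-H_{-\theta})$ for some $\theta$ and $\eta\ge0$. Then any $(\beta,1/4)$-PAC protocol with at most $M$ clients has $M\eta\ge1/2$. If $\eta=0$, no such protocol exists.

*Proof.* Negating all local means preserves the class and exchanges the best arm. In this mirror instance, let the attackers negate their inputs, apply $\Psi$, and negate the outputs. A random client then produces $\check Q$.

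We may give the server the produced rewards, since it can compute the messages from them. Replace the clients of the first instance by those of the second, one at a time. For the replaced client, the rest of the system is an adaptive rule for selecting arms. By causality, the probability of a given final answer is a linear function of that client's family of laws. Each replacement therefore changes it by at most $\eta$. The total change must be at least $1/2$. ∎

The next lemma shows that an attacker can exploit its first reward without leaving any statistical trace, however long it is observed.

**Lemma 5 (Sign filter).** Let $P$ have countable support, and let $U$ be the set of coordinates of its support points. Suppose that $U$ is $\rho$-separated and that each element of $U$ occurs in only one support point. Let $|w(\theta)|\le w_0$, where $0<w_0\le1-4\Phi(-\rho/(2\sigma))$. Then some filter gives
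$$Q-\check Q=\sum_\theta P(\theta)\big(1-\lambda+\lambda w(\theta)\big)(H_\theta-H_{-\theta}). \tag{4}$$

*Proof.* Regard $w$ as a function on $U$. Let $\hat v(x)$ be the point of $U$ nearest to $x$, and let $\Pi(v,v')=\mathbb P(\hat v(v+\sigma G)=v')$. The rows of $\Pi-I$ have $\ell_1$ norm at most $1-w_0$. By the Neumann series, $\Pi^{-1}$ exists and its rows have norm at most $1/w_0$. Set $c_v(x)=\Pi^{-1}(\hat v(x),v)w(v)$. Then
$$\sum_v|c_v(x)|\le1,\qquad \mathbb Ec_v(v'+\sigma G)=w(v)\mathbb 1\{v=v'\}\quad(v,v'\in U). \tag{5}$$

On seeing $X_1$, the filter picks $v$ with probability $|c_v(X_1)|$ and sets $s=\operatorname{sgn}c_v(X_1)$. With the remaining probability, it takes $v=0$ and a fair sign $s$. It outputs $sY$, where $Y=(v+\sigma G,X_2,X_3,\dots)$.

The law of the output minus its mirror image is $\mathbb E[s(\delta_Y-\delta_{-Y})]$, with $\delta_Y$ the point mass at $Y$. Given $\theta$ and the arm sequence, $X_1$ is independent of the later rewards. By (5), this expectation equals $w(\theta)(H_\theta-H_{-\theta})$. ∎

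**Theorem 3 (Optimality of the exponent).** For all $\lambda\in(0,1/2)$ and $\alpha\in(0,1)$, there is a constant $c_1$ with the following property. If $c_1\sigma\le\beta\le\sigma_c/c_1$, then every blinded protocol that is $(\beta,1/4)$-PAC for $\mathcal S\cap\mathcal E$ with at most $M$ clients has
$$M\ge e^{(1-\alpha)\Gamma},$$
regardless of the numbers of pulls and communication rounds.

*Proof.* Fix a small $\varepsilon>0$ and set
$$\Delta=(1+\varepsilon)\beta,\quad \Lambda'=(1-\varepsilon)\Lambda,\quad q=e^{-\Lambda'},\quad s=\frac{\sigma_c}\Delta-\frac14,\quad N=\lfloor2(1-\varepsilon)\Lambda's^2\rfloor .$$
Draw an integer $I\in[-N,N]$ with $\mathbb P(I=i)\propto q^{|i|}$. The local means are $\theta(I)$, where
$$\theta(i)=\frac\Delta4\big(4i+2+(-1)^i,\ -4i-2+(-1)^i\big).$$
The global gap is $\Delta$. The model noise is $(W+\Delta I,W-\Delta I)$, with $W=\frac\Delta4((-1)^I-\mathbb E(-1)^I)$. The symmetry $I\mapsto-I$ shows that it is exchangeable.

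The variable $W$ is $\Delta/4$-subgaussian. Subgaussian parameters are subadditive, so membership in $\mathcal S$ follows if $I$ is $s$-subgaussian. For $|t|\le\Lambda'/2$,
$$\mathbb Ee^{tI}\le1+\frac{t^2}2\sum_{i\in\mathbb Z}i^2e^{-\Lambda'|i|/2}.$$
For $|t|>\Lambda'/2$, the inequality $(|t|-\Lambda')_+\le t^2/(4\Lambda')$ gives
$$\mathbb Ee^{tI}\le(2N+1)e^{N(|t|-\Lambda')_+}\le(2N+1)e^{(1-\varepsilon)s^2t^2/2}.$$
Both bounds are at most $e^{s^2t^2/2}$ once $s$ is large in terms of $\lambda$ and $\varepsilon$.

In units of $\Delta/4$, the first coordinate of $\theta(i)$ is $3$ or $5$ modulo $8$, for even or odd $i$ respectively. The second is $7$ or $1$. Thus all coordinates are distinct and $\Delta/2$-separated. Since $q>1-2\lambda$,
$$w_0:=\frac{(1-\lambda)(1-q)}{\lambda(1+q)}<1 .$$
For large $c_1$, Lemma 5 applies with $w(\theta(i))=-w_0$ for $i\ge0$ and $w(\theta(i))=w_0$ for $i<0$.

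We have $\theta(-i-1)=-\theta(i)$ and $1-\lambda-\lambda w_0=q(1-\lambda+\lambda w_0)$. Hence the terms $i$ and $-i-1$ of (4) cancel for $0\le i<N$. Only $i=N$ remains, with coefficient at most $q^N$. Lemma 4 gives $M\ge\frac12e^{\Lambda'N}$. As $\sigma_c/\beta\to\infty$, the ratio $\Lambda'N/\Gamma$ tends to $(1-\varepsilon)^3/(1+\varepsilon)^2$. Choose $\varepsilon$ small and then $c_1$ large. ∎

The same construction shows that Theorem 1 needs a tail condition, and that the threshold in Theorem 2 has the right order.

**Corollary 1.** If $\lambda<\varrho/(1+\varrho)$, then $\omega(\mathcal V\cap\mathcal E)=0$. If $\lambda\ge8\sigma/\sigma_c$, then $\omega(\mathcal V\cap\mathcal E)\ge5\lambda\sigma_c/8$.

*Proof.* A single match proves the first claim. For the second, take $N=\infty$, $q=1-\lambda$ and $\Delta=5\lambda\sigma_c/8\ge5\sigma$ above. Then $w_0\le1/2\le1-4\Phi(-5/4)$, and all terms of (4) cancel. Since $W$ and $I$ are uncorrelated, the noise variance is at most $\Delta^2(2/\lambda^2+1/16)\le\sigma_c^2$. ∎

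### D. Model Noise Without Exchangeability

When the arms have different noise laws, the spread of a reward can reveal its label. A margin then remains.

**Theorem 4 (General model noise).** For all $\lambda<1/2$,
$$\lambda\min\Big\{\sigma_c,\frac{\sigma_c^2}{6\sigma}\Big\}\le\omega(\mathcal V)\le\min\Big\{\frac{2\lambda\sigma_c}{\sqrt{1-2\lambda}},\ \frac{3\lambda\sigma_c^2}{(1-2\lambda)\sigma}\Big\}. \tag{6}$$
As $\sigma/\sigma_c\to0$, we have $\omega(\mathcal V)/\sigma_c\to2\lambda/\sqrt{1-2\lambda}$. Moreover, for an absolute constant $c>0$,
$$\frac{c\lambda\min\{\sigma_c,\sigma_c^2/\sigma\}}{\sqrt{\log(2+\sigma/\sigma_c)}}\le\omega(\mathcal S)\le\omega(\mathcal V). \tag{7}$$

*Proof. Upper bounds.* Take $\chi\in\{0,\sqrt\pi\sigma\}$. The function $f(x)=x-\chi h(x)$ is odd, nondecreasing and 1-Lipschitz. Let $F(x)=f([x]_L)$, with $L$ to be chosen. Recruit $M$ short clients, who add no noise, and $M$ long clients. Decide by the sign of
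$$\chi\cdot(\text{average short vote})+(\text{average of }F(\hat d)\text{ over long clients}).$$
By Lemmas 1 and 2, as $n\to\infty$ its reference mean converges uniformly over instances to
$$J_L(\Delta)=\chi\big[(1-\lambda)\mathbb Eh(d)-\lambda\,\mathsf{tv}\big]+\mathbb E\big[(1-\lambda)F(d)-\lambda|F(d)|\big].$$
Without clipping, this is $J_\infty(\Delta)=(1-\lambda)\Delta-\lambda(\chi\,\mathsf{tv}+\mathbb Ef(|d|))$.

For $\chi=0$, Cauchy–Schwarz gives
$$J_\infty(\Delta)\ge J(\Delta):=(1-\lambda)\Delta-\lambda\sqrt{\Delta^2+4\sigma_c^2}.$$

Now let $\chi=\sqrt\pi\sigma$. The second derivative of $f(|x|)$ is at most $1/(2\sigma)$, so $\mathbb Ef(|d|)\le f(\Delta)+\sigma_c^2/\sigma$. The probability of any set under $\mathcal N(x,\sigma^2I)$ has second directional derivatives in $x$ bounded in absolute value by $\mathbb E(G^2-1)_+/\sigma^2\le1/(2\sigma^2)$. Adding the centered model noise therefore changes this probability by at most $\sigma_c^2/(2\sigma^2)$. It follows that $\mathsf{tv}\le h(\Delta)+\sigma_c^2/\sigma^2$, and
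$$J_\infty(\Delta)\ge J(\Delta):=(1-2\lambda)\Delta-3\lambda\sigma_c^2/\sigma .$$

In both cases, $J$ increases to infinity and vanishes at the corresponding bound in (6). Fix $\beta$ above that bound. For $\Delta\le L/2$, clipping costs at most $\mathbb E(|Z|-L/2)_+\le2\sigma_c^2/L$. The first term of $J_L$ lies in $[-\chi,\chi]$. The second is nondecreasing in $\Delta$, because its integrand is $(1-2\lambda)F_+-F_-$. Thus, for $\Delta>L/2$,
$$J_L(\Delta)\ge J(L/2)-2\sigma_c^2/L-2\chi .$$
For large $L$, we obtain $J_L(\Delta)\ge J(\beta)/2>0$ on all instances with $\Delta\ge\beta$. Take $n$ large, then $M$ large, and apply Hoeffding's inequality.

*Lower bounds.* Let $\theta=(2x,-x)$, and set
$$x=\max\{3\sigma,\sigma_c/2\},\quad \nu=\frac{\sigma_c^2}{4x^2},\quad w_0=\frac23,\quad p=\frac{\lambda w_0}{1-\lambda}.$$
Put $P(\pm\theta)=\nu(1\pm p)/2$ and $P(0)=1-\nu$. This instance is in $\mathcal V$, and its gap is $3x\nu p\ge\lambda\sigma_c^2/(2x)$. Since $4\Phi(-3/2)<1/3$, Lemma 5 applies with $w(\pm\theta)=\mp w_0$ and $w(0)=0$. The choice of $p$ makes (4) vanish, so Lemma 4 proves (6).

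For the limit, take instead $\theta=(x,-(1-\varepsilon)x)$, $\nu=1$, $w_0=1-\varepsilon$ and $x=\sigma_c/\sqrt{1-p^2}$. Lemma 5 applies when $\sigma/\sigma_c$ is small enough. The gap is $(2-\varepsilon)xp$, which tends to $2\lambda\sigma_c/\sqrt{1-2\lambda}$ as $\varepsilon\to0$.

The lower bound in (7) is proved in the Appendix. ∎

The rule with $\chi=0$ averages the estimated local gaps, with an arbitrarily wide clip. Under blinding, simple averaging therefore attains the optimal margin for $\mathcal V$ as $\sigma/\sigma_c\to0$.

## VI. Numerical Illustration

Table II evaluates our formulas at the parameters of Scenarios 1 and 2 in [2], where $\sigma=2$ and $\sigma_c=0.02$. These are not simulation results. Here $\varrho=e^{-0.0001}$, so Theorem 2 applies whenever $\lambda\le0.4999$.

**Table II.** Guaranteed margins for any number of arms.

| $\lambda$ | Fed-MoM-UCB [2] | Blinded, $\mathcal V$ | Blinded, $\mathcal V\cap\mathcal E$ | $g$ in (1) |
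|---|---|---|---|---|
| 0.05 | 0.143 | $6.7\times10^{-5}$ | 0 | 0.90 |
| 0.25 | 0.298 | $6\times10^{-4}$ | 0 | 0.50 |
| 0.30 | 0.326 | $9\times10^{-4}$ | 0 | 0.40 |

## VII. Conclusion and Future Work

We showed that blinding removes the discernibility margin for exchangeable subgaussian model noise under any honest majority. We also found the optimal exponent of the number of clients when $\sigma\ll\beta\ll\sigma_c$, and the margin that remains without exchangeability.

Two gaps remain. We do not know whether exponentially many clients are necessary when $g\le0$, $\sigma$ is fixed and $\beta\to0$. We also do not know whether the logarithm in (7) is needed. Unknown sampling noise, and adversaries that choose whom to corrupt after seeing the local models, are outside our analysis.

## Appendix

### Proof of the Lower Bound in (7)

Rescale so that $\sigma=1$. If $\sigma_c\ge6$, the instance used for (6) has coordinates in $[-\sigma_c,\sigma_c]$, so it belongs to $\mathcal S$ by Hoeffding's lemma. The class $\mathcal S$ grows with $\sigma_c$. It therefore suffices to treat $\sigma_c$ below a small absolute constant.

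Let $x=\sigma_c/2$ and $u=\varepsilon x^2/\sqrt{\log(1/x)}$, where $\varepsilon$ is a small absolute constant. Consider three types of client:
$$\theta^{\pm1}=\pm(2x,x)\ \text{ with probability }\tfrac{1-p}2\text{ each},\qquad \theta^0=(u,-u)\ \text{ with probability }p.$$
This instance $P$ belongs to $\mathcal S$ and has gap $2pu$.

Call a finite real combination $D=\sum_ic_i\Psi_i$ of filters a *quasi-filter* of cost $\sum_i|c_i|$. If the cost is at most one, a true filter yields the same $Q-\check Q$ as $D$. It runs $\Psi_i$ with probability $|c_i|$, negates the output if $c_i<0$, and outputs zeros with the remaining probability.

**Claim.** There is a quasi-filter $D_0$ of cost $O(1)$ such that $D_0H_{\theta^{\pm1}}=H_{\theta^0}$, and $R:=D_0H_{\theta^0}$ does not depend on the arm sequence.

Given the claim, $R$ is a single signed measure of norm $O(1)$. It is produced by a quasi-filter of cost $O(1)$ that ignores its input, which we also call $R$. Then
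$$D=-\frac{(1-\lambda)p}{\lambda(1-p)}(D_0-pR)$$
has cost at most one when $p$ is a small absolute multiple of $\lambda$. It satisfies $\lambda DH_P=-(1-\lambda)pH_{\theta^0}$. The remaining part of $(1-\lambda)H_P$ is symmetric, so $Q=\check Q$. Lemma 4 gives $\omega(\mathcal S)\ge2pu$, as required.

*Proof of the claim.* Let $n=\lceil x^{-31}\rceil$. Split each of the first $n$ rewards $X\sim\mathcal N(v,1)$ into $X+G$ and $X-G$, using fresh noise. These are independent $\mathcal N(v,2)$ variables. The first copies generate the early outputs, and the second copies identify the type.

*Step 1: the first $n$ outputs.* Draw a sign $B$ with conditional mean
$$\frac{\cos x+\cos2x}{4e}-\frac{\cos(X+G)}2 .$$
Since $\mathbb E\cos(X+G)=e^{-1}\cos v$, the law of $B$ depends only on $|v|$. Its mean is $g_1$ at $|v|=2x$ and $-g_1$ at $|v|=x$, where $g_1=(\cos x-\cos2x)/(4e)=\Theta(x^2)$.

Let $\varphi_u$ be the density of $\mathcal N(u,1)$. Generate the output from the signed density
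$$\psi_B(y)=\frac{\varphi_u(y)+\varphi_{-u}(y)}2\Big(1+\frac{B\tanh(uy)}{g_1}\Big).$$
Averaging over $B$ gives exactly $\varphi_u$ at $|v|=2x$, and $\varphi_{-u}$ at $|v|=x$.

Both $\psi_1$ and $\psi_{-1}$ have total mass one and the same negative mass $\eta\le g_1^{-1}\mathbb P(|u+G|>g_1/u)$. For small $\varepsilon$ and $x$, we have $\eta\le x^{32}$. Write $\psi_B=(1+\eta)\psi_B^+-\eta\psi_B^-$ with probability densities $\psi_B^\pm$. Expanding the product over $n$ pulls gives a quasi-filter of cost $(1+2\eta)^n=O(1)$.

*Step 2: identifying the type.* Choose a polynomial of degree at most five in $\sin v$ that equals $1$ for $v\in\{x,2x\}$, $-1$ for $v\in\{-x,-2x\}$, and $0$ for $v=\pm u$. For small $x$, the nodes are $x^3$-separated, so Lagrange interpolation gives coefficients of size $O(x^{-15})$.

Since $\mathbb Ee^{\mathrm ik(X-G)}=e^{\mathrm ikv-k^2}$, this trigonometric polynomial has an unbiased estimator bounded by $O(x^{-15})$. Randomized rounding turns it into a sign with mean $g_2i$ for type $\theta^i$, where $g_2=\Theta(x^{15})$. This holds whichever arm was pulled.

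By Chebyshev's inequality, the $n$ signs identify $i$ with error probability at most $1/4$ for small $x$. The resulting $3\times3$ confusion matrix does not depend on the arm sequence. Its inverse has row sums one and row $\ell_1$ norms at most two. The inverse can therefore be written as $\frac32S_1-\frac12S_2$ with stochastic matrices $S_1,S_2$. Applying this combination to the estimate recovers the true type exactly, at a factor of two in cost.

*Step 3: the later outputs.* If the recovered type is $i=\pm1$, map each later reward $X$ to
$$\frac{2iu}{x}X-3u+\sqrt{1-4u^2/x^2}\;G .$$
This has law $\mathcal N(u,1)$ on arm 1 and $\mathcal N(-u,1)$ on arm 2. If $i=0$, output zeros.

Given the type and the arm sequence, the three steps use independent data. Hence $D_0H_{\theta^{\pm1}}=H_{\theta^0}$. For type $\theta^0$, both arms have $|v|=u$, so the output does not depend on the arm sequence. ∎

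## References

[1] C. Shi and C. Shen, "Federated multi-armed bandits," AAAI, 2021, arXiv:2101.12204.

[2] A. Saday, İ. Demirel, Y. Yıldırım, and C. Tekin, "Federated multi-armed bandits under Byzantine attacks," arXiv:2205.04134.

[3] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, 1964.

[4] J. Altschuler, V.-E. Brunel, and A. Malek, "Best arm identification for contaminated bandits," *JMLR*, 2019.

[5] S. Agrawal, T. Mathieu, D. Basu, and O.-A. Maillard, "CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic corruption," arXiv:2309.16563.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," ICLR, 2022.

[7] M. Buyse et al., "The role of biostatistics in the prevention, detection and treatment of fraud in clinical trials," *Statist. Med.*, 1999.

[8] Y. Kong and G. Schoenebeck, "An information theoretic framework for designing information elicitation mechanisms that reward truth-telling," *ACM Trans. Econ. Comput.*, 2019.

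[9] P. R. Rosenbaum, "Design sensitivity and efficiency in observational studies," *JASA*, 2010.

[10] S. R. Howard and S. D. Pimentel, "The uniform general signed rank test and its design sensitivity," *Biometrika*, 2021.

[11] Y. Yue, J. Broder, R. Kleinberg, and T. Joachims, "The K-armed dueling bandits problem," *J. Comput. Syst. Sci.*, 2012.

[12] M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh, "Maximum selection and ranking under noisy comparisons," ICML, 2017.

[13] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," ICML, 2013.

[14] K. Temme, S. Bravyi, and J. M. Gambetta, "Error mitigation for short-depth quantum circuits," *Phys. Rev. Lett.*, 2017.

[15] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 2015.

[16] H. G. Landau, "On dominance relations and the structure of animal societies: III," *Bull. Math. Biophys.*, 1953.
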